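# A Local Rank Theorem on Polyhedra and the Lipschitz Continuity of inf-Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constraints $F(x)=u,\ x\in D$, with $F$ of class $C^1$ and $D$ a convex polyhedron, three local properties are shown to be equivalent:

- the feasible set depends in a Lipschitz manner on the locally attainable right-hand sides;
- $F$ has constant rank on certain faces of $D$;
- bi-Lipschitz changes of $x$ and $u$ turn the constraints into their own linearization.

No surjectivity is assumed. If $\nabla F$ is Lipschitz and these properties fail, the feasible set moves at least at a square-root rate along some sequence of perturbations. For $C^1$ equations and inequalities whose right-hand sides are all perturbed, the rank condition is relaxed constant positive linear dependence. If the feasible sets are connected and locally bounded, the condition holds everywhere exactly when all locally Lipschitz objectives have inf-projections that are locally Lipschitz on their effective domain.

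**Keywords:** inf-projection, Lipschitz continuity, rank theorem, polyhedral set, constraint qualification, error bound

## 1. Introduction

We start from the family of mathematical programs

$$
\begin{aligned}\min\quad & f_0(u,x)\\ \text{so that}\quad & f_i(\xi,x)\le v_i,\quad i\in I,\\ & f_i(\xi,x)=v_i,\quad i\in E,\end{aligned}\tag{1}
$$

with parameter $u=(\xi,v)$ and finitely many $C^1$ constraints. If one adds slack variables and treats $\xi$ as a variable fixed by an equation, this becomes an instance of

$$
\min\ f_0(u,x)\quad\text{so that}\quad F(x)=u,\quad x\in D. \tag{2}
$$

Here, and throughout, $F:\mathbb R^n\to\mathbb R^m$ is $C^1$ and $D$ is a convex polyhedron. The feasibility mapping and the inf-projection are

$$
S(u)=\{x\in D\mid F(x)=u\},\qquad p(u)=\inf\{f_0(u,x)\mid x\in S(u)\}.
$$

There are two classical sources of Lipschitz continuity for $S$ and $p$. One is Robinson's constraint qualification [11], which for (1) is the Mangasarian–Fromovitz condition. It forces $u$ into the interior of $\operatorname{dom}S$. The other is linearity. For affine $F$, the mapping $S$ is Lipschitz on its entire domain [5, 14]. From this, Wets [15, Proposition 4.4] obtains local Lipschitz continuity of $p$ up to the boundary of its domain, when $f_0$ is locally Lipschitz and the feasible sets are bounded.

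Which nonlinear constraints behave as the linear ones do? We show that, locally, only those do that are linear in suitable coordinates. By Theorem 3.2, $S$ has the Lipschitz property near $\bar x$, relative to the right-hand sides attained near $\bar x$, if and only if

$$
F=\psi\circ\nabla F(\bar x)\circ H\quad\text{on } D \text{ near }\bar x .
$$

Here $H$ and $\psi$ are local bi-Lipschitz homeomorphisms, and $H$ takes $D$ to its tangent cone. This happens exactly when finitely many ranks are constant. In this local sense, the linearly constrained model of [15, Section 4] is the general case.

Several earlier results are close to this one.

- For $D=\mathbb R^n$, the normal form comes from the classical rank theorem. Under the Mangasarian–Fromovitz condition, Guddat, Jongen and Rückmann [4] proved topological stability of compact feasible sets.
- For (1), our condition turns out to be the relaxed constant positive linear dependence condition (RCPLD) of Andreani, Haeser, Schuverdt and Silva [1], which weakens conditions of Janin [6] and of Qi and Wei [10]. Its *sufficiency* is essentially known. It yields an error bound [1] and, together with inner semicontinuity, Lipschitz behavior relative to the domain (Mehlitz and Minchenko [8]).
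- For linear systems with a varying matrix, Luo and Tseng [7] characterized the boundedness of Hoffman constants.
- Coderivative criteria for Lipschitz behavior relative to a prescribed set are given in [9].

The main contribution here is the normal form. To my knowledge, the necessity of the rank condition for nonlinear constraints, the exact modulus and the square-root alternative are new as well.

Section 2 introduces the rank condition. Section 3 states the main theorem and proves necessity, and Section 4 constructs the coordinates. Section 5 returns to inf-projections and to (1). Section 6 gives examples.

## 2. The polyhedral setting

Cones are convex. Faces are nonempty and include the set itself. We write $d(x,X)$ for Euclidean distance and $\operatorname{ri}$ for relative interior.

**Proposition 2.1** (*linear constraints*, [5, 13, 14]). *Let $Q$ be a polyhedral cone, $A$ a linear mapping and $C=AQ$.*

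(a) *There is a least constant $\kappa(Q,A)\in[0,\infty)$ such that*
$$d(x,Q\cap A^{-1}u)\le\kappa(Q,A)\,|Ax-u|\qquad\text{for all } x\in Q,\ u\in C.$$

(b) *There is a Lipschitz mapping $\sigma:C\to Q$, called a lifting, with $\sigma(0)=0$ and $A\sigma(u)=u$.*

For (b), triangulate $C$ by simplicial cones, choose preimages of their generators, and extend linearly on each cone. We often use (a) with $u=0$ and with a linear function that is nonnegative on $Q$ in place of $A$.

**Definition 2.2** (shadow faces). For a face $G$ of $C=AQ$, the set $Q_G=Q\cap A^{-1}G$ is a *shadow face* of $Q$. The orthogonal projection onto $\operatorname{span}G$ is denoted by $\Pi_G$.

Each $G$ has the form $C\cap y^\perp$ with $\langle y,\cdot\rangle\ge0$ on $C$; we say that $y$ *exposes* $G$. Hence $Q_G$ is a face of $Q$. Also $AQ_G=G$, so $A$ has rank $\dim G$ on $\operatorname{span}Q_G$.

**Definition 2.3** (rank condition). For $\bar x\in D$, let $Q$ be the tangent cone to $D$ at $\bar x$, and let $A=\nabla F(\bar x)$ and $C=AQ$. The *rank condition* holds at $\bar x$ if, for every face $G$ of $C$,

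$$
\operatorname{rank}\big(\nabla F(x)|_{\operatorname{span}Q_G}\big)=\dim G\qquad\text{for all }x\in\bar x+Q_G\text{ near }\bar x .
$$

Nothing is required on the other faces of $Q$. The condition holds when $F$ is affine. It also holds under Robinson's qualification, which says that $C=\mathbb R^m$.

In local arguments we translate so that $\bar x=0$ and $F(\bar x)=0$. Then $D\subset Q$, and the two sets agree near $0$.

## 3. Lipschitz stability

**Definition 3.1** (Lipschitz stability). The mapping $S$ is *Lipschitz stable* at $\bar x\in D$ if there are $\kappa\ge0$ and an open neighborhood $V$ of $\bar x$ such that

$$
d\big(x,S(F(x'))\big)\le\kappa\,|F(x)-F(x')|\qquad\text{for all }x,x'\in D\cap V. \tag{3}
$$

The infimum of such $\kappa$, over all $V$, is the *modulus*.

This is a Hoffman-type error bound, uniform over the right-hand sides attained in $V$.

**Theorem 3.2** (*rank theorem on polyhedra*). *Let $F$ be $C^1$, $D$ a convex polyhedron and $\bar x\in D$. With $Q$ and $A$ as in Definition 2.3, the following are equivalent.*

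(a) *$S$ is Lipschitz stable at $\bar x$.*

(b) *The rank condition holds at $\bar x$.*

(c) *There are bi-Lipschitz homeomorphisms $H$, from a neighborhood of $\bar x$ in $D$ onto a neighborhood of $H(\bar x)=0$ in $Q$, and $\psi$, from a neighborhood of $0$ in $\mathbb R^m$ onto a neighborhood of $F(\bar x)$, such that*
$$F(x)=\psi\big(AH(x)\big)\qquad\text{for all }x\in D\text{ near }\bar x.$$

*When these hold, the modulus equals $\kappa(Q,A)$. Moreover, one can take $H(x)=x-\bar x+o(|x-\bar x|)$, with $\psi$ strictly differentiable at $0$ and $\nabla\psi(0)$ the identity.*

**Proof of (c)⇒(a):** Let $x,x'\in D$ be near $\bar x$. Proposition 2.1 gives $q\in Q$ with $Aq=AH(x')$ and
$$|q-H(x)|\le\kappa(Q,A)\,|AH(x)-AH(x')|.$$
This $q$ is near $0$, and $H^{-1}(q)\in S(F(x'))$. Since $H^{-1}$ and $\psi^{-1}$ are Lipschitz, (3) follows. □

For necessity, we measure the size of a jump in rank. Fix a face $G$, and write $M=\operatorname{span}Q_G$ and $A_x=\nabla F(x)$. For $x$ near $0$, the mapping $\Pi_GA_x$ takes $M$ onto $\operatorname{span}G$. Put

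$$
N_x=\{h\in M\mid \Pi_GA_xh=0\},\qquad \lambda(x)=\|A_x|_{N_x}\|.
$$

The function $\lambda$ is continuous, and it vanishes exactly when $A_x|_M$ has rank $\dim G$. For $h\in N_x$ one has $A_xh=(\mathrm{id}-\Pi_G)(A_x-A)h$, so

$$
\lambda(x)\le\|A_x-A\|. \tag{4}
$$

For $x\in\operatorname{ri}Q_G$, let $\rho(x)=d(x,M\setminus Q_G)\in(0,\infty]$.

**Lemma 3.3** (*effect of a jump in rank*). *There are $\beta\ge1$ and $\varepsilon>0$ with the following property. Let $x\in\operatorname{ri}Q_G$ satisfy $|x|<\varepsilon$ and $\lambda(x)>0$. Let $0<\delta<\min\{\varepsilon,\rho(x)\}$ be such that*

$$
|F(x+h)-F(x)-A_xh|\le\frac{\lambda(x)\delta}{16\beta}\qquad\text{whenever }|h|\le\delta. \tag{5}
$$

*Then some $x'\in D$ with $|x'-x|=\delta$ satisfies*

$$
|F(x')-F(x)|\le2\lambda(x)\delta,\qquad d\big(x,S(F(x'))\big)>\frac{\delta}{4\beta}.
$$

**Proof:** We first find $\beta\ge1$ such that, for $x$ near $0$, $h_\pm\in Q+M$ and $v\perp\operatorname{span}G$,

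$$
|v|\le\beta\Delta,\qquad \Delta:=|A_xh_+-v|+|A_xh_-+v|+\lambda(x)\big(|h_+|+|h_-|\big). \tag{6}
$$

Choose a complement $M_0$ of $N_0$ in $M$. For $x$ near $0$,
$$M=M_0\oplus N_x,\qquad \mathbb R^m=A_xM_0\oplus(\operatorname{span}G)^\perp,$$
and the associated projections depend continuously on $x$. Let $R_x$ be the projection onto $(\operatorname{span}G)^\perp$ along $A_xM_0$. Then $R_0=\mathrm{id}-\Pi_G$ and $\|R_xA_x|_M\|=O(\lambda(x))$.

Let $y$ expose $G$. On $Q+M$, the function $\langle y,A\,\cdot\,\rangle$ is nonnegative and vanishes only on $M$. By compactness, there is $c>0$ such that, for $x$ near $0$,
$$\langle y,R_xA_xb\rangle\ge c|b|\qquad\text{for all }b\in(Q+M)\cap M^\perp.$$
The components $b_\pm$ of $h_\pm$ orthogonal to $M$ belong to this cone, and
$$R_xA_xb_\pm=\pm v+O(\Delta).$$
Adding these two relations and pairing with $y$ gives $|b_+|+|b_-|=O(\Delta)$. Either relation now gives (6).

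Write $\lambda=\lambda(x)$ and choose a unit vector $h\in N_x$ with $|A_xh|=\lambda$. For small $\varepsilon$, both points $x\pm\delta h$ lie in $D$. By (5), both satisfy the first asserted inequality.

Suppose that neither satisfies the second. Then there are $h_\pm$ with $|h_\pm|\le\delta/(4\beta)$ and $x+h_\pm\in S(F(x\pm\delta h))$. These vectors lie in $Q+M$. Take $v=\delta A_xh$. By (5), $|A_xh_\pm\mp v|\le\lambda\delta/(8\beta)$. Thus (6) yields $\lambda\delta\le\lambda\delta/4+\lambda\delta/2$, a contradiction. □

**Proof of (a)⇒(b):** If the rank condition fails for $G$, there are points $x\in\operatorname{ri}Q_G$ arbitrarily near $0$ with $\lambda(x)>0$. At each of them, (5) holds for all small $\delta$. The lemma shows that any $\kappa$ in (3) is at least $1/(8\beta\lambda(x))$. By (4), this bound tends to infinity as $x\to0$. □

With slightly more smoothness, failure of Lipschitz stability has a definite cost.

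**Theorem 3.4** (*the square-root alternative*). *Suppose that $\nabla F$ is Lipschitz near $\bar x$ and that the rank condition fails at $\bar x$. Then there are $c>0$ and sequences $x_\nu,x_\nu'\to\bar x$ in $D$ such that*

$$
d\big(x_\nu,S(F(x'_\nu))\big)\ge c\,|F(x_\nu)-F(x'_\nu)|^{1/2}>0 .
$$

**Proof:** Let $\mu>0$ be a Lipschitz constant of $\nabla F$, and let the condition fail for $G$. Fix $q\in\operatorname{ri}Q_G$ and choose $\gamma>0$ with $\gamma\mu\le1/(16\beta)$ and $\gamma\mu|q|<\rho(q)$. By (4) and the positive homogeneity of $\rho$, one has $\gamma\lambda(tq)<\rho(tq)$ for small $t>0$.

The intersection of $\operatorname{ri}Q_G$ with any small ball about $0$ is connected. It is covered by its relatively open subsets $\{\lambda>0\}$ and $\{\gamma\lambda<\rho\}$. Both are nonempty, so they have a common point $x$.

Take $\delta=\gamma\lambda(x)$. Then (5) holds, since its left side is at most $\mu\delta^2$. The lemma provides $x'$ with $|F(x')-F(x)|\le2\delta^2/\gamma$ and $d(x,S(F(x')))>\delta/(4\beta)$. In particular $F(x')\ne F(x)$. Now shrink the ball. □

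Together with Theorem 3.2, this shows that for $C^2$ constraints, a Hölder version of (3) with any exponent above $1/2$ already implies (3).

## 4. Linearization

We now prove the rest of Theorem 3.2. We first straighten the set of attainable right-hand sides, and then straighten the feasible sets one dimension at a time. Smoothness is lost at the first step, so we work in a larger class of mappings.

In this section, mappings take $0$ to $0$, and all identities and inclusions involving nonlinear mappings are meant near $0$. Write $\Phi\sim A$ if the Lipschitz constant of $\Phi-A$, on the part of its domain within distance $r$ of $0$, tends to $0$ with $r$. Thus $F\sim\nabla F(0)$.

Suppose that $\psi\sim\mathrm{id}$ maps a closed cone $K$ into its ambient space. The formula
$$u\mapsto u+(\psi-\mathrm{id})(\operatorname{proj}_Ku)$$
extends $\psi$ to that space and preserves the relation $\psi\sim\mathrm{id}$. By the contraction principle, the extension is a bi-Lipschitz homeomorphism between neighborhoods of $0$, and $\psi^{-1}\sim\mathrm{id}$.

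In the next four statements, $Q$ is any polyhedral cone, $A$ is any linear mapping, and $C=AQ$.

**Definition 4.1** (flat and adapted mappings). A mapping $\Phi\sim A$ on $Q$ is

- *flat* if, for some neighborhood $V$ of $0$ and every face $G$ of $C$, the projection $\Pi_G$ is one-to-one on $\Phi(Q_G\cap V)$;
- *adapted* if $\Phi(Q_G)\subset\operatorname{span}G$ for every face $G$ of $C$.

A *coordinate change* of $Q$ is a bi-Lipschitz homeomorphism $H$ between neighborhoods of $0$ in $Q$ with $H(x)=x+o(|x|)$.

For each facet of $C$, fix a linear function $\ell$ that exposes it. The inequalities $\ell\ge0$ describe $C$ within its span.

**Lemma 4.2** (*adapted mappings respect faces*). *If $\Psi\sim A$ is adapted, then for each facet function $\ell$,*
$$\ell(\Psi(x))=(1+o(1))\,\ell(Ax)\qquad\text{as }x\to0\text{ in }Q.$$
*Hence $\Psi(x)$ and $Ax$ lie in the relative interior of the same face of $C$.*

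**Proof:** Let $G$ be the facet and let $x'$ be the projection of $x$ on $Q_G$. Then $|x'|\le|x|$, and $|x-x'|=O(\ell(Ax))$ by Proposition 2.1. The function $\ell\circ(\Psi-A)$ vanishes at $x'$, so its value at $x$ is $o(1)\ell(Ax)$. Finally, $\Psi(x)\in\operatorname{span}C$. □

**Lemma 4.3** (*straightening the image*). *Let $\Phi\sim A$ be flat and let $\sigma$ be a lifting. Then $\Phi=\psi\circ\Psi$, where $\Psi\sim A$ is adapted, $\psi\sim\mathrm{id}$ is defined on the whole target space near $0$, and $\psi=\Phi\circ\sigma$ on $C$.*

**Proof:** On $C$ one has $\Phi\circ\sigma=\mathrm{id}+(\Phi-A)\circ\sigma\sim\mathrm{id}$. Extend this mapping to $\psi$ and put $\Psi=\psi^{-1}\circ\Phi\sim A$. We show that $\Psi(Q_G)\subset G$ by induction on $\dim G$.

Assume this for the proper faces of $G$, if there are any. Extend $\Pi_G\psi|_G$ to a mapping $\psi_G\sim\mathrm{id}$ of $\operatorname{span}G$, and define
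$$\Psi_G=\psi_G^{-1}\circ\Pi_G\Phi:\ Q_G\to\operatorname{span}G .$$
Then $\Psi_G\sim A$. If $G'$ is a proper face of $G$ and $x\in Q_{G'}$, then $\Phi(x)=\psi(\Psi(x))$ with $\Psi(x)\in G'$. Hence $\Psi_G(x)=\Psi(x)\in G'$. So $\Psi_G$ is adapted for the pair $(Q_G,A)$.

Now take any $x\in Q_G$ near $0$. By Lemma 4.2, the point $g=\Psi_G(x)$ lies in $G$. Therefore $\sigma(g)\in Q_G$ and
$$\Pi_G\Phi(x)=\psi_G(g)=\Pi_G\Phi(\sigma(g)).$$
Flatness gives $\Phi(x)=\Phi(\sigma(g))=\psi(g)$, that is, $\Psi(x)=g\in G$. □

**Proposition 4.4** (*straightening the fibers*). *If $\Psi\sim A$ is adapted, then $\Psi=A\circ H$ for some coordinate change $H$ of $Q$.*

**Proof:** By Lemma 4.2, any such $H$ satisfies
$$x\in Q_G\iff H(x)\in Q_G\qquad\text{for every face }G. \tag{7}$$
We may assume that $Q$ spans $\mathbb R^n$. The proof is by induction on $k=\dim\ker A$.

*Step 1: the case $k=0$.* Put $H=A^{-1}\Psi\sim\mathrm{id}$. By Lemma 4.2, $H$ maps $\operatorname{int}Q$ into itself and the boundary of $Q$ into itself. Extend $H$ to a local homeomorphism of $\mathbb R^n$.

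For a small open ball $B$ about $0$, the set $H^{-1}(B\cap\operatorname{int}Q)$ is connected, meets $\operatorname{int}Q$, and misses the boundary of $Q$. So it lies in $\operatorname{int}Q$. Passing to limits gives $H^{-1}(B\cap Q)\subset Q$. Thus $H$ is a coordinate change.

*Step 2: choice of a direction.* Let $k\ge1$. Since $Q$ has finitely many faces, there is a unit vector $e\in\ker A$ that belongs to the span of a face only when that span contains all of $\ker A$. Use coordinates $x=(z,s)\in\mathbb R^{n-1}\times\mathbb R$, with $s$ measured along $e$. Write
$$\pi(z,s)=z,\qquad Q_1=\pi Q,\qquad A=A_1\pi .$$
Then $A_1Q_1=C$ and $\dim\ker A_1=k-1$.

For a face $K$ of $Q_1$, consider the face $Q^K=Q\cap\pi^{-1}K$ of $Q$. Call $K$ *thin* if $e\notin\operatorname{span}Q^K$. In that case $\pi$ is one-to-one on this span. Otherwise call $K$ *thick*.

If $K$ is thick, then $\ker A\subset\operatorname{span}Q^K$. A linear function exposing $Q^K$ therefore factors through $A$, and so $Q^K=Q_G$ for a face $G$ of $C$. It follows that
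$$K=(Q_1)_G,\qquad\operatorname{span}K=A_1^{-1}(\operatorname{span}G), \tag{8}$$
where $(Q_1)_G=Q_1\cap A_1^{-1}G$.

*Step 3: factoring through $Q_1$.* Let $A_1^-$ be a linear right inverse of $A_1$ on $\operatorname{span}C$, and set
$$\Theta=\pi+A_1^-\circ(\Psi-A).$$
Then $\Theta\sim\pi$ and $A_1\Theta=\Psi$.

The mapping $\Theta$ is flat for the pair $(Q,\pi)$. Indeed, if $K$ is thin, then $\Pi_K\Theta\sim\pi$ on $Q^K$, so $\Pi_K\Theta$ is one-to-one there. If $K$ is thick, then $A_1\Theta(Q^K)=\Psi(Q_G)\subset\operatorname{span}G$, so $\Theta(Q^K)\subset\operatorname{span}K$ by (8).

Let $\sigma_1:Q_1\to Q$ be a lifting for $\pi$. Lemmas 4.3 and 4.2 provide a mapping $T:Q\to Q_1$, with $T\sim\pi$ and adapted for $(Q,\pi)$, such that $\Theta=\Theta\circ\sigma_1\circ T$. Applying $A_1$ gives $\Psi=\Psi\circ\sigma_1\circ T$.

The mapping $\Psi\circ\sigma_1\sim A_1$ is adapted for $(Q_1,A_1)$, because $\sigma_1$ maps $(Q_1)_G$ into $Q_G$. By induction, it equals $A_1H_1$ for a coordinate change $H_1$ of $Q_1$. Hence
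$$\Psi=A_1\circ H_1\circ T .$$
It remains to find a coordinate change $H$ of $Q$ with $\pi H=H_1\circ T$.

*Step 4: making the fibers of $T$ vertical.* Write
$$Q=\{(z,s)\mid z\in Q_1,\ a(z)\le s\le b(z)\}.$$
Here $a$ is a maximum of finitely many linear functions or is identically $-\infty$. Likewise, $b$ is a minimum of finitely many linear functions or is identically $+\infty$. Let $r:Q_1\times\mathbb R\to Q$ be the Lipschitz retraction that moves $s$ to the nearest point of the interval from $a(z)$ to $b(z)$. Define
$$\Gamma(z,s)=\big(T(r(z,s)),\,s\big).$$
Then $\Gamma\sim\mathrm{id}$, and $\Gamma$ maps each face $K\times\mathbb R$ of $Q_1\times\mathbb R$ into its span. By Step 1, $\Gamma$ is a coordinate change of $Q_1\times\mathbb R$. Its inverse has the form $(\zeta(z,s),s)$, with $\zeta\sim\pi$.

Suppose that $a$ is finite. For $z\in Q_1$ near $0$, the function $s\mapsto a(\zeta(z,s))$ is a $\tfrac12$-contraction of a fixed small interval about $0$. Its fixed point $\tilde a(z)$ is Lipschitz in $z$ and equals $a(z)+o(|z|)$. Moreover, $s\ge a(\zeta(z,s))$ if and only if $s\ge\tilde a(z)$. Define $\tilde b$ in the same way, and leave infinite bounds unchanged. Then
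$$\Gamma(Q)=\{(z,s)\mid z\in Q_1,\ \tilde a(z)\le s\le\tilde b(z)\}.$$

*Step 5: comparing lengths.* In this step both bounds are finite. Put $\tau=b-a$ and $\tilde\tau=\tilde b-\tilde a$. We claim that
$$\tilde\tau\asymp\tau\asymp\tau\circ H_1\quad\text{on }Q_1, \tag{9}$$
where $\asymp$ means that each side is bounded by a positive constant times the other.

Let $z'=\zeta(z,\tilde a(z))$, so that $\tilde a(z)=a(z')$ and $z=T(z',a(z'))$. The function $s\mapsto b(\zeta(z,s))-s$ has difference quotients in $[-\tfrac32,-\tfrac12]$. It equals $\tau(z')$ at $\tilde a(z)$ and vanishes at $\tilde b(z)$. Hence $\tilde\tau(z)\asymp\tau(z')$.

By Lemma 4.2 applied to $T$, both $2z-z'$ and $2z'-z$ lie in $Q_1$. On $Q_1$, the function $\tau$ is nonnegative, positively homogeneous and superadditive. Thus $\tau(z')\le2\tau(z)\le4\tau(z')$, which proves the first comparison.

For the second, let $Z$ be the zero set of $\tau$ in $Q_1$. Since $\tau$ is Lipschitz, and Proposition 2.1 applies on each cone where $\tau$ is linear, one has $\tau\asymp d(\cdot,Z)$.

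The function $\tau$ vanishes on thin faces. For thick $K$, it is positive on $\operatorname{ri}K=\pi(\operatorname{ri}Q^K)$. So $Q_1\setminus Z$ is the union of the relative interiors of the thick faces. By (7) and (8), $H_1$ preserves every thick face. By invariance of domain, it preserves their relative interiors too. Thus $H_1$ and $H_1^{-1}$ preserve $Z$. Both are Lipschitz, so (9) follows.

*Step 6: matching the intervals.* Define $\Xi:\Gamma(Q)\to Q$ by $\Xi(z,s)=(H_1(z),s')$, where $s'$ is chosen as follows. If both bounds are infinite, take $s'=s$. If exactly one is finite, use the translation that matches the finite endpoints. In these cases $\Xi$ is plainly a local bi-Lipschitz homeomorphism.

If both bounds are finite, take
$$s'=a(H_1(z))+\omega t,\qquad t=s-\tilde a(z),\qquad\omega=\frac{\tau(H_1(z))}{\tilde\tau(z)},$$
with $0/0=1$. By (9), $\omega$ and $1/\omega$ are bounded. For two points, indicated by subscripts, the inequality $0\le t_1\le\tilde\tau_1$ gives
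$$
\begin{aligned}|\omega_1t_1-\omega_2t_2|&\le\omega_2|t_1-t_2|+|\omega_1-\omega_2|\,\tilde\tau_1\\ &\le\omega_2|t_1-t_2|+|\omega_1\tilde\tau_1-\omega_2\tilde\tau_2|+\omega_2|\tilde\tau_1-\tilde\tau_2|.\end{aligned}
$$
The functions $t$, $\tilde\tau$ and $\omega\tilde\tau=\tau\circ H_1$ are Lipschitz, so $\Xi$ is Lipschitz. Its inverse has the same form and is Lipschitz for the same reason.

In every case the finite endpoints move by $o(|z|)$, so $\Xi(x)=x+o(|x|)$. Therefore $H=\Xi\circ\Gamma|_Q$ is a coordinate change of $Q$, and $\pi H=H_1\circ T$. □

**Proof of (b)⇒(c) in Theorem 3.2:** By Lemma 4.3 and Proposition 4.4, every flat mapping has the form $\psi\circ A\circ H$, with $\psi\sim\mathrm{id}$ and $H$ a coordinate change. This includes the additional properties asserted for $H$ and $\psi$. So it suffices to show that $F$ is flat. We prove that $\Pi_G$ is one-to-one on $F(Q_G)$ by induction on $\dim G$.

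The mapping $\Pi_GF$ is flat for the pair $(Q_G,A)$. For $G$ itself the requirement is trivial, and for its proper faces it follows from the induction hypothesis. Hence $\Pi_GF=\psi\circ A\circ H$ on $Q_G$, where now $H$ is a coordinate change of $Q_G$.

Suppose that $x,x'\in Q_G$ are near $0$ and $\Pi_GF(x)=\Pi_GF(x')$. Then $AH(x)=AH(x')$. So $\Pi_GF$ is constant along the Lipschitz curve
$$\gamma(t)=H^{-1}\big((1-t)H(x)+tH(x')\big),\qquad 0\le t\le1,$$
which stays in $Q_G$ and near $0$.

By the rank condition, $\nabla F(\gamma(t))$ and $\Pi_G\nabla F(\gamma(t))$ have the same rank on $\operatorname{span}Q_G$. They therefore have the same kernel there. It follows that $(F\circ\gamma)'=0$ almost everywhere, and $F(x)=F(x')$. □

**Proof of the formula for the modulus:** Put $\kappa_0=\kappa(Q,A)$. For the upper bound we use a damped form of Graves's iteration [3]. Write $F=\psi\circ\Psi$ as in Lemma 4.3, and fix $\varepsilon>0$ with $\varepsilon\kappa_0<1$. Near $0$, the mapping $\Psi-A$ is $\varepsilon$-Lipschitz. Also $Ax-\tfrac12\Psi(x)\in C$, by Lemma 4.2.

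Given $u\in C$ and $x_j\in Q$ near $0$, we can therefore choose $x_{j+1}\in Q$ with
$$Ax_{j+1}=Ax_j+\tfrac12\big(u-\Psi(x_j)\big),\qquad|x_{j+1}-x_j|\le\tfrac12\kappa_0|u-\Psi(x_j)|.$$
Each step multiplies the residual $|u-\Psi(x_j)|$ by at most $(1+\varepsilon\kappa_0)/2$. For $x_0$ and $u$ small enough, the iterates stay near $0$. They converge to a solution of $\Psi(x)=u$ whose distance from $x_0$ is at most
$$\frac{\kappa_0}{1-\varepsilon\kappa_0}\,|u-\Psi(x_0)|.$$
Since $\psi^{-1}\sim\mathrm{id}$ and $\varepsilon$ is arbitrary, the modulus is at most $\kappa_0$.

Conversely, let (3) hold and take $q,q'\in Q$. Apply (3) to $H^{-1}(tq)$ and $H^{-1}(tq')$ for small $t>0$, and let $x_t$ be the resulting nearest point. Then $H(x_t)/t$ lies in $Q\cap A^{-1}(Aq')$, at distance at most $\kappa|Aq-Aq'|+o(1)$ from $q$. Letting $t\searrow0$ gives $\kappa_0\le\kappa$. This completes the proof of Theorem 3.2. □

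## 5. Lipschitz continuity of inf-projections

As in [15, Proposition 4.4], the next result assumes that $S$ is locally bounded.

**Theorem 5.1** (*characterization of Lipschitz inf-projections*). *Let $F$ be $C^1$, $D$ a convex polyhedron and $S$ locally bounded. The following are equivalent.*

(a) *For every locally Lipschitz $f_0$, the function $p$ is locally Lipschitz on $\operatorname{dom}p=\operatorname{dom}S$.*

(b) *The same holds for every $C^1$ objective that depends on $x$ alone.*

(c) *$S$ is continuous relative to $\operatorname{dom}S$, and the rank condition holds at every point of $D$.*

(d) *$S$ is locally Lipschitz on $\operatorname{dom}S$ for the Pompeiu–Hausdorff distance.*

*If all the sets $S(u)$ are connected, continuity can be omitted from* (c).

**Proof:** That (a) implies (b) is clear.

Assume (b). The objectives $|x-\bar x|^2$, for $\bar x\in D$, show that $S$ is inner semicontinuous relative to its domain. Since its graph is closed, $S$ is continuous there.

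Suppose that the rank condition fails at $\bar x=0$ for a face $G$. Choose $x_\nu\to0$ in $\operatorname{ri}Q_G$ with $\lambda_\nu=\lambda(x_\nu)>0$. The condition $\lambda>0$ is open, and where it holds $F$ is not locally constant on $Q_G$. So we may arrange that $u_\nu=F(x_\nu)\neq0$. Passing to a subsequence, we may also assume $|u_{\nu+1}|\le|u_\nu|/4$. The balls $U_\nu$ with centers $u_\nu$ and radii $|u_\nu|/2$ are then disjoint.

Choose $\delta_\nu\to0$ so small that Lemma 3.3 applies and $F$ maps the closed $\delta_\nu$-ball about $x_\nu$ into $U_\nu$. With $r_\nu=\delta_\nu/(4\beta)$, the lemma gives $u'_\nu\in U_\nu\cap\operatorname{dom}S$ such that
$$|u'_\nu-u_\nu|\le8\beta\lambda_\nu r_\nu,\qquad d(x_\nu,S(u'_\nu))>r_\nu .$$
Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1=\chi(0)$. Set
$$f_0(x)=-\sum_\nu\sqrt{\lambda_\nu}\;r_\nu\,\chi\big((x-x_\nu)/r_\nu\big).$$
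The terms have disjoint supports and their $C^1$ norms tend to zero, so $f_0$ is $C^1$. One has $p(u_\nu)=-\sqrt{\lambda_\nu}\,r_\nu$ and $p(u_\nu')=0$. The corresponding difference quotients are at least $1/(8\beta\sqrt{\lambda_\nu})$, which contradicts (b). Thus (c) holds.

Assume (c) and fix $\bar u\in\operatorname{dom}S$. By Theorem 3.2, the compact set $S(\bar u)$ is covered by finitely many open sets that meet it and on which (3) holds. For $u\in\operatorname{dom}S$ near $\bar u$, the set $S(u)$ lies in their union, because $S$ is locally bounded with closed graph. It meets each of them, by continuity. This gives (d).

The step from (d) to (a) is the argument of [15]. If $x$ is optimal for $u$, choose $x'\in S(u')$ with $|x'-x|\le\kappa|u'-u|$. Then, locally uniformly,
$$p(u')-p(u)\le f_0(u',x')-f_0(u,x)=O(|u'-u|).$$
Now exchange $u$ and $u'$.

Finally, suppose that the rank condition holds everywhere and that $S(\bar u)$ is connected. Let $\bar x\in S(\bar u)$, and take $V$ as in (3). If $x\in S(\bar u)\cap V$ and $V'\subset V$ is a neighborhood of $x$, then (3) shows that $F(D\cap V')$ and $F(D\cap V)$ agree near $\bar u$.

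So the germ at $\bar u$ of the set of locally attained right-hand sides is well defined and locally constant along $S(\bar u)$. By connectedness it is constant. By the finite covering above, it is the germ of $\operatorname{dom}S$. Inner semicontinuity relative to $\operatorname{dom}S$ follows. □

We now translate Theorem 3.2 for the family (1). Let $X(u)$ be its feasible set. Fix $\bar u=(\bar\xi,\bar v)$ and $\bar x\in X(\bar u)$, and let $I_0$ index the active inequalities. Gradients are taken with respect to $x$. Let $E_0\subset E$ index a basis for the span of the equality gradients at $(\bar\xi,\bar x)$. Condition RCPLD [1, 8] has two parts.

- The equality gradients have constant rank near $(\bar\xi,\bar x)$.
- Suppose that $J\subset I_0$ and $\sum_{i\in E_0\cup J}y_i\nabla f_i(\bar\xi,\bar x)=0$, with $y\ne0$ and $y_i\ge0$ on $J$. Then the gradients indexed by $E_0\cup J$ remain linearly dependent near $(\bar\xi,\bar x)$.

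**Corollary 5.2** (*equations and inequalities*). *For the family* (1), *with $C^1$ constraints and all right-hand sides perturbed, the following are equivalent.*

(a) *For some $\kappa$, one has $d(x,X(u'))\le\kappa|u-u'|$ for all $(u,x),(u',x')\in\operatorname{gph}X$ near $(\bar u,\bar x)$.*

(b) *RCPLD holds at $(\bar\xi,\bar x)$.*

(c) *A local bi-Lipschitz homeomorphism $(u,x)\mapsto(\varphi(u),h(u,x))$, fixing $(\bar u,\bar x)$, carries $\operatorname{gph}X$ onto the graph obtained by linearizing the constraints at $(\bar\xi,\bar x)$. Here $\varphi$ is itself a local bi-Lipschitz homeomorphism of the parameter space.*

**Proof:** Take $D=\{(\xi,x,r)\mid r_I\ge0,\ r_E=0\}$ and $F(\xi,x,r)=(\xi,f(\xi,x)+r)$, where $f$ is the vector of constraint functions. The mapping $(\xi,x,r)\mapsto(F(\xi,x,r),x)$ is a locally bi-Lipschitz identification of $D$ with $\operatorname{gph}X$. It turns $F$ into the projection on $u$. The same holds for the linearized constraints. So we need only identify the rank condition with RCPLD.

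Consider the vectors $y$ with $\sum y_i\nabla f_i(\bar\xi,\bar x)=0$ that are nonnegative on $I_0$ and zero on $I\setminus I_0$. The shadow faces are obtained by setting $r_J=0$, where $J=\{i\in I\mid y_i>0\}$ for such a $y$. On the span of that face, the rank of $\nabla F$ differs by a constant from the rank of the gradients indexed by $E\cup J$. The rank condition thus says that these gradients have locally constant rank for each such $J$, including $J=\emptyset$. This implies RCPLD, by restricting any given dependence to the inequalities with positive coefficients.

The converse is essentially in [2]; here is the argument. Fix such a $J$. Let $Y$ be the space of linear dependences among the gradients indexed by $E_0\cup J$ at $(\bar\xi,\bar x)$. The cone $\{y\in Y\mid y_J\ge0\}$ is pointed and has interior in $Y$, so its extreme rays span $Y$.

Let $y$ generate an extreme ray, and let $J'$ be its support in $J$. By extremality, every dependence on $E_0\cup J'$ is a multiple of $y$. By RCPLD, unit dependences on $E_0\cup J'$ exist at nearby points, and they must approach $\pm y/|y|$. So the space of dependences on $E_0\cup J$ has dimension at least $\dim Y$ nearby. Hence the rank cannot increase, and it is locally constant. The remaining equality gradients add nothing to it. □

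## 6. Examples

**Example 6.1** (random recourse). Consider $W(\xi)x=v,\ x\ge0$, where the matrix $W$ is a $C^1$ function of $\xi$. Near $(\bar\xi,0)$, this system is equivalent, in the sense of Theorem 3.2(c), to the one with fixed recourse matrix $W(\bar\xi)$ exactly when the following holds. For each face of the cone generated by the columns of $W(\bar\xi)$, the columns that lie in this face at $\bar\xi$ keep their rank for $\xi$ near $\bar\xi$.

**Detail.** Take $F(\xi,x)=(\xi,W(\xi)x)$. The shadow faces are obtained by setting $x_j=0$ for the columns outside a given face. The rank on such a face is the dimension of $\xi$ plus the rank of the remaining columns. By homogeneity in $x$, Lipschitz stability here amounts to local boundedness of $\kappa(\mathbb R^n_+,W(\xi))$, the type of property studied in [7]. □

**Example 6.2** (smooth coordinates need not exist). The constraints $x_2\le v_1$ and $x_2+x_1^2\le v_2$ are Lipschitz stable at the origin, but $H$ cannot be a diffeomorphism.

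**Detail.** The Mangasarian–Fromovitz condition holds. With slack variables, $D=\mathbb R^2\times\mathbb R^2_+$, and a diffeomorphism would preserve the face $\mathbb R^2\times\{0\}$. The image under $F$ of any neighborhood of $0$ in this face has interior in $\mathbb R^2$. Its image under $A$ lies in a line. No local homeomorphism $\psi$ can match the two. □

**Example 6.3** (right-hand sides must be perturbed). The feasible set of $-\xi_2\le x\le\xi_2,\ \xi_1^2\le\xi_2$ is Lipschitz in $\xi$ on its domain. With $\xi$ as the only parameter, the system is not equivalent to its linearization at the origin.

**Detail.** The feasible set is a singleton only for $\xi=0$. For the linearized system, it is a singleton whenever $\xi_2=0$. □

The exponent in Theorem 3.4 is exact, since the feasible set of $x^2\le v$ is $\tfrac12$-Hölder on its domain but not Lipschitz. Polyhedrality cannot be dropped either. Already for linear $F$, the parallel sections of a disk fail to be Lipschitz at the boundary of their domain.
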